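\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\yba}{\bar y^*}
\newcommand{\pb}{\bar p}
\newcommand{\wb}{\bar w}
\newcommand{\SKKT}{S_{\rm KKT}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\qb}{quad}

\newtheorem{theorem}{Theorem}[section]
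\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Turning points, SC derivatives and the exact Aubin modulus\\ of the KKT mapping in composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite optimization problems with $C^2$ data and a lower semicontinuous outer function that is either convex, or semialgebraic with a locally closed subgradient graph. At an arbitrary KKT point, the KKT mapping has the Aubin property if and only if the linearized KKT system is nonsingular on every subspace of the SC derivative and there are no turning points nearby. The second condition involves no constant and can be replaced by inner semicontinuity. Whenever the Aubin property holds, the SC derivative gives its exact modulus and the convex hull of every value of the limiting coderivative. Consequently the Aubin property cannot be lost along a deformation of the smooth data before one of these linear systems becomes singular. Neither local optimality nor isolatedness of KKT points is assumed. The results come from a theorem on mappings defined on $\R^N$ whose graph is locally closed, is everywhere $N$-dimensional, and has a tangent space almost everywhere.
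\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{EqProbl}
\min\ f(x)+g(F(x)),
\end{equation}
in which $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are of class $C^2$ and $g:\R^m\to\R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.). Put $\lag(x,y^*):=f(x)+\ip{y^*,F(x)}$. Tilting the objective by $a^*$ and shifting $F$ by $b$ leads to the \emph{KKT mapping}
\[
\SKKT(a^*,b):=\{(x,y^*)\mid a^*=\nabla_x\lag(x,y^*),\ y^*\in\partial g(F(x)+b)\},
\]
where $\partial g$ is the limiting subdifferential. We fix $(\xb,\yba)\in\SKKT(0,0)$ and write
\[
\yb:=F(\xb),\qquad H:=\nabla^2_{xx}\lag(\xb,\yba),\qquad J:=\nabla F(\xb).
\]

The Aubin property of $\SKKT$ and its modulus can be read off the limiting coderivative of $\partial g$ by the Mordukhovich criterion \cite[Theorem 9.40]{RoWe}. This requires the normals at all singular points of $\gph\partial g$ near $(\yb,\yba)$. The \emph{SC derivative} $\Sp(\partial g)(\yb,\yba)$ of Gfrerer and Outrata \cite{GO22} is a much smaller object: it consists of the limits of tangent spaces at the smooth points of the graph. It suggests the test
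\begin{equation}\label{EqKKTreg}
\Big(Hu+J^Tv^*=0,\ (Ju,v^*)\in L\ \Longrightarrow\ (u,v^*)=0\Big)\qquad\text{for all }L\in\Sp(\partial g)(\yb,\yba).
\end{equation}
For convex $g$, Gfrerer and Outrata \cite[Theorems 4.3 and 4.8]{GO26} recently characterized the Aubin property by conditions equivalent to \eqref{EqKKTreg} in two situations. In the first the SC derivative is a singleton. In the second a semidefiniteness condition, necessary for variational sufficiency, is satisfied. In both, $\SKKT$ turns out to be locally single-valued.

In general the test is necessary but not sufficient. Moreover, a solution mapping with the Aubin property can be multivalued even for a convex semialgebraic constraint set, as Ma and Sun \cite{MaSun} have shown. For such mappings the theory in \cite{GO22} gives a lower bound for the Aubin modulus, and it proves equality when there is a single-valued Lipschitzian localization. This leaves two questions. Which obstruction to the Aubin property does the SC derivative miss? And does it miss any quantitative information once the property holds? The following notion answers the first.

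\begin{definition}\label{DefTurn}
A point $(p,w)$ of the graph of $S:\R^N\rightrightarrows\R^M$ is a \emph{turning point} of $S$ if there are a neighborhood $\V$ of $w$ and an open ball $B$ having $p$ on its boundary such that $S(p')\cap\V=\emptyset$ for all $p'\in B$.
\end{definition}

At a turning point the solution disappears on a whole ball of adjacent parameters. Let $g$ be convex, or semialgebraic with $\gph\partial g$ locally closed at $(\yb,\yba)$. We prove the following.
\begin{itemize}
\item $\SKKT$ has the Aubin property if and only if \eqref{EqKKTreg} holds and there are no turning points near the reference point. Equivalently, \eqref{EqKKTreg} holds and $\SKKT$ is inner semicontinuous at all nearby points of its graph (Theorem \ref{ThKKT}).
\item In that case the modulus equals the largest norm of the solution operators of the linear systems associated with \eqref{EqKKTreg}. These operators also generate the convex hull of every value of the limiting coderivative (Theorem \ref{ThKKT}).
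\item On each connected component of the set of pairs $(H,J)$ satisfying \eqref{EqKKTreg}, the Aubin property holds everywhere or nowhere (Theorem \ref{ThCont}). For convex $g$ this gives an eigenvalue formula for the size of the smallest quadratic perturbation of $f$ that destroys it (Corollary \ref{CorRadius}).
\end{itemize}
The first two statements are instances of Theorems \ref{ThMain} and \ref{ThCoder}, which use no optimization structure. They apply to every mapping on $\R^N$ that is graphically Lipschitzian of dimension $N$, for example to the inverse of the sum of a $C^1$ mapping and a maximal monotone operator.

Several earlier results pass from continuity to a quantitative estimate. For affine variational inequalities over polyhedra, inner semicontinuity and the Aubin property are equivalent by Dontchev and Rockafellar \cite{DoRo96}. For semialgebraic mappings openness yields H\"older estimates, see Lee and Pham \cite{LeePham}. The criterion of Dontchev, Quincampoix and Zlateva \cite{DQZ} requires that all nearby linearizations be solvable with a uniform bound; for our class of mappings the bound is needed only at smooth points.

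The closest precedent known to us comes from geometric function theory. A Lipschitz mapping of $\R^N$ into itself is open at a linear rate if its Jacobians have uniformly bounded inverses and \emph{determinants of one sign}, see Martio and V\"ais\"al\"a \cite{MaVa} and the discussion in \cite{BJLPS}. From that theory we borrow the device of arguing along almost every line. Our proof needs no orientation and no discreteness of fibers, and the graph need not be a manifold.

For a general convex $g$ we do not obtain a test in terms of the SC derivative alone, since turning points must be excluded separately. For semialgebraic nonconvex $g$ no such test exists (Example \ref{ExSame}). Nor do we settle the conjecture of Drusvyatskiy, Mordukhovich and Nghia \cite{DMN} that metric regularity at a local minimizer of a prox-regular, subdifferentially continuous function implies strong metric regularity. Its definable case is due to Ouyang and Milzarek \cite{OuMi}.

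Section 2 collects the tools. Section 3 contains the general theorems, and Section 4 applies them to $\SKKT$.

Norms are Euclidean, and matrices carry the operator norm. The closed ball with center $z$ and radius $r$ is $\B(z,r)$, the closed unit ball is $\B$, and $\Ha^d$ is the $d$-dimensional Hausdorff measure. In particular, an $\Ha^0$-null set is empty. For a matrix $C$ we write $\gph C$ for the subspace of all pairs $(e,Ce)$.

\section{Preliminaries}

\subsection{The Aubin property and generalized derivatives}

We follow \cite{RoWe}. The tangent cone $T_\Gamma(z)$ consists of all limits of $(z_k-z)/t_k$ with $z_k\in\Gamma$ and $t_k\downarrow0$, and $N_\Gamma(z)$ is the limiting normal cone. For $S:\R^N\rightrightarrows\R^M$ and $(p,w)\in\gph S$, the graphical derivative and the limiting coderivative are
\begin{align*}
DS(p,w)(e)&:=\{d\mid (e,d)\in T_{\gph S}(p,w)\},\\
D^*S(p,w)(w^*)&:=\{p^*\mid (p^*,-w^*)\in N_{\gph S}(p,w)\}.
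\end{align*}
We call $S$ \emph{inner semicontinuous} at $(p,w)$ if $\dist(w,S(p'))\to0$ as $p'\to p$. It has the \emph{Aubin property} around $(\pb,\wb)\in\gph S$ with constant $\kappa$ if, for some neighborhood $\V$ of $\wb$,
\[
S(p)\cap\V\subset S(p')+\kappa\norm{p-p'}\B\qquad\text{for all $p,p'$ near }\pb.
\]
The infimum of these constants is the modulus $\lip S(\pb,\wb)$. By taking difference quotients one sees that the Aubin property with constant $\kappa$ implies
\begin{equation}\label{EqAubinDer}
DS(p,w)(e)\cap\kappa\norm e\B\neq\emptyset\qquad\text{for all $e\in\R^N$ and all $(p,w)\in\gph S$ near }(\pb,\wb).
\end{equation}
At a turning point $(p,w)$ inner semicontinuity fails. Moreover, if $c$ is the center of the ball $B$ in Definition \ref{DefTurn}, then
\begin{equation}\label{EqHalf}
\dom DS(p,w)\subset\{e\mid\ip{c-p,e}\le0\}.
\end{equation}
Indeed, if $\ip{c-p,e}>0$, $e_k\to e$ and $t_k\downarrow0$, then $p+t_ke_k\in B$ for large $k$.

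We shall use two classical results.

\begin{theorem}\label{ThClassic}\leavevmode
\begin{enumerate}
\item[(i)] \textup{(Lyusternik--Graves, see \cite[Theorem 3F.1]{DoRo14}.)} Let $\gph G$ be locally closed at $(\wb,\pb)\in\gph G$ and let $G^{-1}$ have the Aubin property around $(\pb,\wb)$. If $h$ is of class $C^1$, $h(\wb)=0$ and $\norm{\nabla h(\wb)}\lip G^{-1}(\pb,\wb)<1$, then $(G+h)^{-1}$ has the Aubin property around $(\pb,\wb)$.
\item[(ii)] \textup{(\cite[Theorem 2.5.1]{Cl}.)} Let $\vartheta:\R^N\to\R$ be Lipschitz near $\pb$ and let $A\subset\R^N$ be Lebesgue null. The Clarke subdifferential $\partial^c\vartheta(\pb)$ is the convex hull of all limits of $\nabla\vartheta(p_k)$, where $p_k\to\pb$ runs through points of differentiability outside $A$.
\end{enumerate}
\end{theorem}

\subsection{Almost smooth sets}

\begin{definition}\label{DefAS}
Let $d\ge1$. A set $\Gamma\subset\R^s$ is \emph{almost smooth of dimension $d$} around $\bar z\in\Gamma$ if $\bar z$ has an open neighborhood $\W$ such that
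\begin{enumerate}
\item[(a)] $\Gamma\cap\W$ is closed in $\W$;
\item[(b)] $T_\Gamma(z)$ is a $d$-dimensional subspace for $\Ha^d$-almost every $z\in\Gamma\cap\W$;
\item[(c)] $\Ha^d(\Gamma\cap\W')>0$ for every open set $\W'\subset\W$ that meets $\Gamma$.
\end{enumerate}
\end{definition}

This property is invariant under $C^1$ diffeomorphisms, because they are locally bi-Lipschitz and act linearly on tangent cones. Further, for a nonempty open set $U\subset\R^n$ and an integer $d\ge 0$,
\begin{equation}\label{EqProd}
\Ha^{n+d}(U\times A)=0\quad\Longleftrightarrow\quad\Ha^d(A)=0.
\end{equation}
Here ``$\Leftarrow$'' follows by covering a unit cube with at most $(2/r)^n$ cubes of side $r\le1$, and ``$\Rightarrow$'' follows from Eilenberg's inequality \cite[2.10.25]{Fe}. Hence $\R^n\times\Gamma$ is almost smooth of dimension $n+d$ whenever $\Gamma$ is almost smooth of dimension $d$.

\begin{lemma}\label{LemAS}
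The graph of a mapping that is graphically Lipschitzian of dimension $d$ at a point, in the sense of \cite[Definition 9.66]{RoWe}, is almost smooth of dimension $d$ around that point. For l.s.c.\ $g$, the set $\gph\partial g$ is almost smooth of dimension $m$ around $(\yb,\yba)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $g$ is convex or, more generally, prox-regular and subdifferentially continuous at $\yb$ for $\yba$;
\item[(ii)] $g$ is semialgebraic and $\gph\partial g$ is locally closed at $(\yb,\yba)$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a $C^1$ change of coordinates, the graph in the first assertion is the graph of a Lipschitz mapping on an open subset of $\R^d$. Then (a) and (c) are clear and (b) follows from Rademacher's theorem. In case (i), $\partial g$ is graphically Lipschitzian of dimension $m$ by \cite[Proposition 13.46]{RoWe}.

In case (ii), $\gph\partial g$ is semialgebraic and has local dimension $m$ at each of its points \cite{DIL}. This gives (c). Take a finite stratification of the graph into smooth manifolds \cite[Chapter 9]{BCR}. The $m$-dimensional strata are relatively open in the graph and the remaining strata are $\Ha^m$-null. This gives (b).
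\end{proof}

\subsection{SC derivatives and quadratic bundles}

Let $S:\R^N\rightrightarrows\R^M$. We denote by $\OO_S$ the set of points of $\gph S$ at which the tangent cone is an $N$-dimensional subspace. The \emph{SC derivative} $\Sp S(\pb,\wb)$ \cite{GO22,GO23} is the set of limits of $T_{\gph S}(p_k,w_k)$ along sequences in $\OO_S$ converging to $(\pb,\wb)$. The limits are taken in the compact Grassmannian of $N$-dimensional subspaces. The SC derivative is compact, and it is nonempty if $\gph S$ is almost smooth of dimension $N$ around $(\pb,\wb)$. We shall work with the condition
\begin{equation}\label{EqReg}
\big((0,d)\in L\ \Longrightarrow\ d=0\big)\qquad\text{for all }L\in\Sp S(\pb,\wb).
\end{equation}
For $M=N$ this is SCD regularity of $S^{-1}$ in the terminology of \cite{GO22}. It says that every $L$ is the graph of a matrix. We put
\[
\C(\pb,\wb):=\{C\in\R^{M\times N}\mid\gph C\in\Sp S(\pb,\wb)\}.
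\]

\begin{lemma}\label{LemNear}
Under \eqref{EqReg} the set $\C(\pb,\wb)$ is compact. For every $\epsilon>0$, each $(p,w)\in\OO_S$ sufficiently near $(\pb,\wb)$ satisfies $T_{\gph S}(p,w)=\gph C$ for some $C$ with $\dist(C,\C(\pb,\wb))<\epsilon$.
\end{lemma}

\begin{proof}
The map $C\mapsto\gph C$ is a homeomorphism onto an open subset of the Grassmannian. This gives compactness. It also shows that the graphs of the matrices in question form an open set containing $\Sp S(\pb,\wb)$. If the second assertion failed, a sequence of tangent spaces outside this open set would have a cluster point in $\Sp S(\pb,\wb)$, which is impossible.
\end{proof}

For convex $g$ we recall the following from \cite[Section 2.3]{GO26}. Every $L\in\Sp(\partial g)(\yb,\yba)$ has the form $L=\{(Pz,Wz)\mid z\in\R^m\}$, where $P$ is an orthogonal projection and $W=PWP+(I-P)$ is symmetric. Equivalently,
\begin{equation}\label{EqL}
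L=\{(v,v^*)\mid Wv=Pv^*\}=\{(v,Wv+\eta)\mid v\in\rge P,\ \eta\in\ker P\}.
\end{equation}
Rockafellar's \emph{quadratic bundle} $\qb g(\yb,\yba)$ \cite{Ro23} consists of the associated functions $q$, given by $q(v)=\frac12\ip{v,Wv}$ on $\rge P$ and $q(v)=\infty$ elsewhere. By \cite[Theorem 3.1 and Remark 3.3]{GO26}, the \emph{second-order qualification condition} (SOQC) amounts to
\[
\ker J^T\cap(\dom q)^\perp=\{0\}\qquad\text{for all }q\in\qb g(\yb,\yba).
\]

\section{On turning points and SC derivatives}

The standing hypothesis of this section is the following.

\begin{assumption}\label{Ass1}
The graph of $S:\R^N\rightrightarrows\R^M$ is almost smooth of dimension $N$ around $(\pb,\wb)\in\gph S$.
\end{assumption}

We write $\T$ for the closure of the set of turning points of $S$.

\begin{theorem}\label{ThMain}
Under Assumption \ref{Ass1}, each of the following conditions is equivalent to the Aubin property of $S$ around $(\pb,\wb)$.
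\begin{enumerate}
\item[(i)] \eqref{EqReg} holds and $S$ has no turning points near $(\pb,\wb)$.
\item[(ii)] \eqref{EqReg} holds and $S$ is inner semicontinuous at all points of $\gph S$ near $(\pb,\wb)$.
\item[(iii)] \eqref{EqReg} holds and $\dom DS(p,w)=\R^N$ for all $(p,w)\in\gph S$ near $(\pb,\wb)$.
\item[(iv)] \eqref{EqReg} holds and $\Ha^{N-1}(\T\cap\W)=0$ for some neighborhood $\W$ of $(\pb,\wb)$.
\end{enumerate}
If they are satisfied, then
\begin{equation}\label{EqMod}
\lip S(\pb,\wb)=\max\{\norm C\mid C\in\C(\pb,\wb)\}.
\end{equation}
\end{theorem}

The idea is to let a ball grow around a given solution and to record how far along a line of parameters this ball still contains a solution. The recorded distance is a monotone function of the radius. Its derivative can be estimated from smooth points alone, and its singular part only helps. Two lemmas prepare the argument.

\begin{lemma}\label{LemSphere}
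Let $\Omega\subset\R^N$ be open, $\hat w\in\R^M$ and $r>0$. Suppose that $\gph S\cap(\Omega\times\B(\hat w,r))$ is closed in $\Omega\times\R^M$ and contains no turning point. Put
\[
E:=\{p\in\Omega\mid S(p)\cap\B(\hat w,r)\neq\emptyset\}.
\]
Then for every boundary point $p\in\Omega$ of $E$ there is $w\in S(p)$ with $\norm{w-\hat w}=r$.
\end{lemma}

\begin{proof}
The set $E$ is closed in $\Omega$, so $p\in E$. Choose $c_k\to p$ with $c_k\in\Omega\setminus E$. For large $k$ the ball $\B(c_k,\norm{c_k-p})$ lies in $\Omega$. Hence $c_k$ has a nearest point $p_k$ in $E$, and $p_k\to p$. Pick $w_k\in S(p_k)\cap\B(\hat w,r)$.

The open ball with center $c_k$ and radius $\norm{c_k-p_k}>0$ lies in $\Omega\setminus E$. If $\norm{w_k-\hat w}<r$, then $\B(\hat w,r)$ is a neighborhood of $w_k$ and $(p_k,w_k)$ is a turning point. Therefore $\norm{w_k-\hat w}=r$, and any cluster point $w$ of $(w_k)$ has the required properties.
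\end{proof}

\begin{lemma}\label{LemSmooth}
Let $\gph S$ be locally closed at $(p,w)\in\OO_S\setminus\T$, and let $T_{\gph S}(p,w)=\gph C$ with $\norm C<\kappa$. Then
\[
S(p')\cap\B(w,\kappa\norm{p'-p})\ne\emptyset\qquad\text{for all $p'$ near $p$.}
\]
\end{lemma}

\begin{proof}
All points $(p',w')\in\gph S$ near $(p,w)$ satisfy
\begin{equation}\label{EqCalm}
\norm{w'-w}\le\kappa\norm{p'-p}.
\end{equation}
Otherwise normalized differences would converge to a nonzero tangent vector $(e,d)$ with $\norm d\ge\kappa\norm e$, whereas $d=Ce$.

Choose $r>0$ so that the part of $\gph S$ in $\B(p,r)\times\B(w,r)$ is closed, contains no turning point and satisfies \eqref{EqCalm}. Let $\Omega$ be the open ball around $p$ of radius $\min\{r,r/\kappa\}$, and apply Lemma \ref{LemSphere} with $\hat w=w$. By \eqref{EqCalm}, no $p'\in\Omega$ has a solution at distance exactly $r$ from $w$. Hence $E$ has no boundary point in $\Omega$. Since $p\in E$ and $\Omega$ is connected, $E=\Omega$. Now \eqref{EqCalm} gives the assertion.
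\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
Suppose first that $S$ has the Aubin property with constant $\kappa$. By \eqref{EqAubinDer}, the tangent space at each nearby point of $\OO_S$ projects onto $\R^N$. Having dimension $N$, it is the graph of a matrix $C$, and \eqref{EqAubinDer} gives $\norm C\le\kappa$. Passing to limits we obtain \eqref{EqReg} and the inequality ``$\ge$'' in \eqref{EqMod}. Conditions (ii) and (iii) follow. Each of them implies (i), the latter by \eqref{EqHalf}, and (i) implies (iv).

Now assume (iv) and let $\kappa>\max\{\norm C\mid C\in\C(\pb,\wb)\}$. It remains to prove the Aubin property with constant $\kappa$.

\emph{Step 1: localization.}
Take an open neighborhood $\W$ of $(\pb,\wb)$ which serves both in Definition \ref{DefAS} and in (iv). By Lemma \ref{LemNear} we may assume that the tangent spaces at the points of $\OO_S\cap\W$ are graphs of matrices of norm less than $\kappa$. Choose $\delta>0$ with
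\[
Q:=\B(\pb,2\delta)\times\B(\wb,2\delta)\subset\W.
\]
Then $\gph S\cap Q$ is compact and $Z:=(\gph S\cap Q)\setminus\OO_S$ is $\Ha^N$-null. The projection $Y$ of $\T\cap Q$ to $\R^N$ is compact and $\Ha^{N-1}$-null.

Let $p,p'\in\B(\pb,\delta/(1+2\kappa))$ be distinct and let $\hat w\in S(p)\cap\B(\wb,\delta)$. Write $p'=p+\ell e$ with $\norm e=1$ and $\ell>0$, so that $\kappa\ell<\delta$. We have to show that
\begin{equation}\label{EqGoal}
S(p+\ell e)\cap\B(\hat w,\kappa\ell)\neq\emptyset.
\end{equation}

\emph{Step 2: good lines.}
Let $\Pi$ be the orthogonal projection of $\R^N$ onto $e^\perp$, and define
\[
\Theta(a,w):=(\Pi a,\norm{w-\hat w})\in e^\perp\times\R .
\]
This is a Lipschitz mapping into a space of dimension $N$, so $\Theta(Z)$ is Lebesgue null. Likewise $\Pi Y$ is $\Ha^{N-1}$-null. By Fubini's theorem, $\Ha^{N-1}$-almost every $\xi\in e^\perp$ satisfies
\begin{equation}\label{EqGood}
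\xi\notin\Pi Y\qquad\text{and}\qquad(\xi,r)\notin\Theta(Z)\ \text{ for almost every }r.
\end{equation}
Call $a\in\R^N$ \emph{good} if $\xi=\Pi a$ satisfies \eqref{EqGood}. The good points are dense. (If $N=1$, then $Y=\emptyset$ and every point is good.)

\emph{Step 3: the estimate along a good line.}
Let $(a,w_0)\in\gph S$ with $a$ good, $\norm{a-p}<\delta$ and $r_0:=\norm{w_0-\hat w}<\delta-\kappa\ell$. Put $r_1:=r_0+\kappa\ell$. We claim that
\begin{equation}\label{EqClaim}
S(a+\ell e)\cap\B(\hat w,r_1)\neq\emptyset.
\end{equation}
The segment $a+[0,\ell]e$ lies in the open set $\Omega:=({\rm int}\,\B(\pb,2\delta))\setminus Y$. For $r\in[r_0,r_1]$ define
\[
t(r):=\max\{t\in[0,\ell]\mid S(a+te)\cap\B(\hat w,r)\ne\emptyset\}.
\]
The set on the right is compact and contains $0$, and $t(\cdot)$ is nondecreasing.

Suppose that $t(r_1)<\ell$, and let $r\in(r_0,r_1)$. Lemma \ref{LemSphere} applies to $\Omega$, $\hat w$ and $r$, because $\Omega\times\B(\hat w,r)\subset Q$ and $\Omega\cap Y=\emptyset$. Since $t(r)<\ell$, the point $a_r:=a+t(r)e$ lies on the boundary of the set $E$ of that lemma. Hence there is $w_r\in S(a_r)$ with $\norm{w_r-\hat w}=r$, that is,
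\[
\Theta(a_r,w_r)=(\Pi a,r).
\]
By \eqref{EqGood} we have $(a_r,w_r)\in\OO_S\setminus\T$ for almost every $r\in(r_0,r_1)$. For such $r$ and all small $s>0$, Lemma \ref{LemSmooth} provides a point of $S(a_r+se)$ within distance $\kappa s$ of $w_r$. Consequently
\[
t(r+\kappa s)\ge t(r)+s.
\]
Thus $t'(r)\ge1/\kappa$ for almost every $r\in(r_0,r_1)$. Lebesgue's theorem on monotone functions gives
\[
t(r_1)\ \ge\ t(r_0)+\int_{r_0}^{r_1}t'(r)\,dr\ \ge\ \frac{r_1-r_0}\kappa=\ell,
\]
a contradiction. This proves \eqref{EqClaim}.

\emph{Step 4: approximation.}
Let $\W'\subset Q$ be an open neighborhood of $(p,\hat w)$. The sets $Z$ and $\T\cap Q$ are $\Ha^N$-null, so by Definition \ref{DefAS}(c) the set $\W'$ contains a point of $\OO_S\setminus\T$. Lemma \ref{LemSmooth}, applied at this point, shows that the projection of $\gph S\cap\W'$ to $\R^N$ has nonempty interior. It therefore contains a good point.

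Hence there are points $(a_k,w_k)\in\gph S$ converging to $(p,\hat w)$ with every $a_k$ good. For large $k$, Step 3 gives
\[
S(a_k+\ell e)\cap\B(\hat w,\norm{w_k-\hat w}+\kappa\ell)\ne\emptyset.
\]
Since $\gph S\cap Q$ is compact, \eqref{EqGoal} follows in the limit.
\end{proof}

\begin{remark}
Inner semicontinuity at all nearby points of the graph implies condition (c) of Definition \ref{DefAS}, since the projection of $\gph S\cap\W'$ then has nonempty interior. The characterization (ii) and formula \eqref{EqMod} therefore hold for every semialgebraic mapping whose graph is locally closed and of dimension at most $N$. This covers solution mappings with noncanonical parameters, provided they meet this dimension bound.
\end{remark}

Formula \eqref{EqMod} identifies the outer norm of the coderivative. To identify the convex hulls of its values we first consider value functions of the kind met in bilevel programming.

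\begin{proposition}\label{PropValue}
Under Assumption \ref{Ass1}, let $S$ have the Aubin property around $(\pb,\wb)$. Let $\phi:\R^N\times\R^M\to\R$ be of class $C^1$ and let $\wb$ be a strict local minimizer of $\phi(\pb,\cdot)$ on $S(\pb)$. Then for all small $r>0$ the function
\[
\vartheta(p):=\min\{\phi(p,w)\mid w\in S(p)\cap\B(\wb,r)\}
\]
is Lipschitz near $\pb$, and
\[
\partial^c\vartheta(\pb)\subset\nabla_p\phi(\p b,\wb)+\conv\{C^T\nabla_w\phi(\pb,\wb)\mid C\in\C(\pb,\wb)\}.
\]
\end{proposition}

\begin{proof}
Take $r$ so small that $\B(\pb,r)\times\B(\wb,r)$ lies in the neighborhood of Definition \ref{DefAS} and in a neighborhood where the Aubin estimate holds with some constant $\kappa$. We also require that $\wb$ be the only minimizer for $p=\pb$.

For $p$ near $\pb$ the feasible set is compact and contains a point within distance $\kappa\norm{p-\pb}$ of $\wb$. So minimizers exist and $\limsup_{p\to\pb}\vartheta(p)\le\vartheta(\pb)$. By closedness and uniqueness, the minimizers converge to $\wb$ as $p\to\pb$. In particular they lie in $\B(\wb,r/2)$ for $p$ near $\pb$. The Aubin estimate, applied to minimizers, now shows that $\vartheta$ is Lipschitz near $\pb$.

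Let $A$ be the projection to $\R^N$ of the part of $\gph S\setminus\OO_S$ in $\B(\pb,r)\times\B(\wb,r)$. This set is Lebesgue null. Let $p\notin A$ be a point of differentiability of $\vartheta$ near $\pb$, with minimizer $w$. Then $(p,w)\in\OO_S$. By Theorem \ref{ThMain} and Lemma \ref{LemNear}, its tangent space is the graph of a matrix $C$, and $\dist(C,\C(\pb,\wb))\to0$ as $p\to\pb$.

Given $e\in\R^N$, choose $w_t\in S(p+te)$ with $\norm{w_t-w}\le\kappa t\norm e$ for small $t>0$. The quotients $(w_t-w)/t$ are bounded, and $Ce$ is their only cluster point as $t\downarrow0$. From $\vartheta(p+te)\le\phi(p+te,w_t)$ we get
\[
\ip{\nabla\vartheta(p),e}\le\ip{\nabla_p\phi(p,w)+C^T\nabla_w\phi(p,w),e}.
\]
Since $e$ is arbitrary, $\nabla\vartheta(p)=\nabla_p\phi(p,w)+C^T\nabla_w\phi(p,w)$. Let $p\to\pb$ and apply Theorem \ref{ThClassic}(ii).
\end{proof}

\begin{theorem}\label{ThCoder}
Under Assumption \ref{Ass1}, if $S$ has the Aubin property around $(\pb,\wb)$, then
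\[
\conv D^*S(\pb,\wb)(w^*)=\conv\{C^Tw^*\mid C\in\C(\pb,\wb)\}\qquad\text{for all }w^*\in\R^M.
\]
\end{theorem}

\begin{proof}
At a point with tangent space $\gph C$, the vector $(C^Tw^*,-w^*)$ is a regular normal to $\gph S$. Taking limits gives ``$\supset$''.

Let $p^*\in D^*S(\pb,\wb)(w^*)$. By \cite[Exercise 6.18]{RoWe} there are points $(p_k,w_k)\to(\pb,\wb)$ of $\gph S$ with proximal normals $(p_k^*,-w_k^*)\to(p^*,-w^*)$. If $\sigma_k$ is large enough, the function
\[
\phi_k(p,w):=-\ip{p_k^*,p}+\ip{w_k^*,w}+\sigma_k\norm{(p,w)-(p_k,w_k)}^2
\]
has a strict local minimum on $\gph S$ at $(p_k,w_k)$. For large $k$, Proposition \ref{PropValue} applies at this point, and for small $r$ the corresponding value function has a local minimum at $p_k$. Its Clarke subdifferential there contains $0$, so
\[
p_k^*\in\conv\{C^Tw_k^*\mid C\in\C(p_k,w_k)\}.
\]
By Lemma \ref{LemNear}, for every $\epsilon>0$ the set $\C(p_k,w_k)$ eventually lies within distance $\epsilon$ of the compact set $\C(\pb,\wb)$. Letting $k\to\infty$ gives ``$\subset$''.
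\end{proof}

For single-valued $S$ this is the classical relation between the coderivative and Clarke's generalized Jacobian \cite[Theorem 9.62]{RoWe}.

\section{The Aubin property at arbitrary KKT points}

From now on we make the following assumption.

\begin{assumption}\label{Ass2}
The mappings $f$ and $F$ are of class $C^2$ near $\xb$, we have $(\xb,\yba)\in\SKKT(0,0)$, and $\gph\partial g$ is almost smooth of dimension $m$ around $(\yb,\yba)$.
\end{assumption}

By Lemma \ref{LemAS}, the last requirement is automatic for every l.s.c.\ convex $g$. We apply Section 3 with $S=\SKKT$, $N=M=n+m$, $\pb=(0,0)$ and $\wb=(\xb,\yba)$.

\begin{lemma}\label{LemKKT}
Assumption \ref{Ass1} holds for $\SKKT$. At a point $((a^*,b),(x,y^*))$ of its graph with $x$ near $\xb$, the tangent cone consists of all $((u^*,v),(u,v^*))$ such that
\begin{equation}\label{EqLin}
\nabla^2_{xx}\lag(x,y^*)u+\nabla F(x)^Tv^*=u^*,\qquad(\nabla F(x)u+v,v^*)\in T_{\gph\partial g}(F(x)+b,y^*).
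\end{equation}
The elements of $\Sp\SKKT(\pb,\wb)$ are the subspaces given by
\begin{equation}\label{EqLinL}
Hu+J^Tv^*=u^*,\qquad(Ju+v,v^*)\in L,
\end{equation}
with $L\in\Sp(\partial g)(\yb,\yba)$. In particular, \eqref{EqReg} is equivalent to \eqref{EqKKTreg}.
\end{lemma}

\begin{proof}
For $x$ near $\xb$ the mapping
\[
\Psi(a^*,b,x,y^*):=\big(a^*-\nabla_x\lag(x,y^*),\ x,\ F(x)+b,\ y^*\big)
\]
is a $C^1$ diffeomorphism. Locally it carries $\gph\SKKT$ onto $\{0\}\times\R^n\times\gph\partial g$. This gives Assumption \ref{Ass1}, and the chain rule gives \eqref{EqLin}. It also shows that a point belongs to $\OO_{\SKKT}$ exactly when $(F(x)+b,y^*)\in\OO_{\partial g}$. Since $\nabla\Psi$ is continuous and invertible, limits of tangent spaces correspond to each other under $\nabla\Psi(\pb,\wb)$. This gives \eqref{EqLinL}.
\end{proof}

Under \eqref{EqKKTreg} we denote by $C_L$ the solution operator $(u^*,v)\mapsto(u,v^*)$ of \eqref{EqLinL}.

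To state a version of the criterion at the reference point, fix any closed set $\Sigma\subset\R^{2m}$ with $\Ha^{m-1}(\Sigma)=0$. Let $\mathcal E_\Sigma$ be the collection of all Painlev\'e--Kuratowski limits of cones $T_{\gph\partial g}(y_k,y_k^*)$, where $(y_k,y_k^*)\to(\yb,\yba)$ in $(\gph\partial g)\setminus\Sigma$. For semialgebraic $g$, one may take for $\Sigma$ the closure of the union of all strata of dimension at most $m-2$ in a stratification of $\gph\partial g$. Then only the strata of the two highest dimensions enter.

\begin{theorem}\label{ThKKT}
Under Assumption \ref{Ass2}, each of the following conditions is equivalent to the Aubin property of $\SKKT$ around $(\pb,\wb)$.
\begin{enumerate}
\item[(i)] \eqref{EqKKTreg} holds and $\SKKT$ has no turning points near $(\pb,\wb)$.
\item[(ii)] \eqref{EqKKTreg} holds and $\SKKT$ is inner semicontinuous at all points of its graph near $(\pb,\wb)$.
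\item[(iii)] \eqref{EqKKTreg} holds and, at all points of the graph near $(\pb,\wb)$, system \eqref{EqLin} is solvable for every $(u^*,v)$.
\item[(iv)] \eqref{EqKKTreg} holds and, for every $T\in\mathcal E_\Sigma$,
\begin{equation}\label{EqOnto}
\{(Hu+J^Tv^*,\,z-Ju)\mid u\in\R^n,\ (z,v^*)\in T\}=\R^{n+m}.
\end{equation}
\end{enumerate}
If they are satisfied then, with $L$ ranging over $\Sp(\partial g)(\yb,\yba)$,
\begin{gather}
\lip\SKKT(\pb,\wb)=\max_L\norm{C_L},\label{EqKKTmod}\\
\conv D^*\SKKT(\pb,\wb)(w^*)=\conv\{C_L^Tw^*\}_L\qquad\text{for all }w^*\in\R^{n+m}.\label{EqKKTcoder}
\end{gather}
\end{theorem}

\begin{proof}
Everything except (iv) follows from Lemma \ref{LemKKT} and Theorems \ref{ThMain} and \ref{ThCoder}.

Let the Aubin property hold, and let $T\in\mathcal E_\Sigma$ be the limit of the tangent cones at $(y_k,y_k^*)$. Consider the points of $\gph\SKKT$ with $x=\xb$, $y^*=y_k^*$, $b=y_k-\yb$ and $a^*=\nabla_x\lag(\xb,y_k^*)$. They converge to $(\pb,\wb)$. By \eqref{EqAubinDer}, for fixed $(u^*,v)$ the systems \eqref{EqLin} at these points have a bounded sequence of solutions. A cluster point $(u,v^*)$ satisfies $Hu+J^Tv^*=u^*$ and $(Ju+v,v^*)\in T$. Hence (iv) holds.

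Conversely, assume (iv). The set $\Psi^{-1}(\{0\}\times\R^n\times\Sigma)$ is closed near $(\pb,\wb)$, and it is $\Ha^{n+m-1}$-null by \eqref{EqProd}. By Theorem \ref{ThMain}(iv) it suffices to show that this set contains all turning points near $(\pb,\wb)$.

If it does not, there are turning points $((a_k^*,b_k),(x_k,y_k^*))\to(\pb,\wb)$ with $(F(x_k)+b_k,y_k^*)\notin\Sigma$. Let $H_k$, $J_k$ and $T_k$ be the Hessian, the Jacobian and the tangent cone in the corresponding system \eqref{EqLin}. By \eqref{EqHalf} there are unit vectors $e_k$ with
\[
\ip{e_k,(H_ku+J_k^Tv^*,\,z-J_ku)}\le0\qquad\text{for all }u\in\R^n,\ (z,v^*)\in T_k.
\]
By \cite[Theorem 4.18]{RoWe}, along a subsequence $e_k\to e$ and $T_k\to T\in\mathcal E_\Sigma$. Every element of $T$ is a limit of elements of $T_k$. So the left-hand side of \eqref{EqOnto} lies in the half-space with outer normal $e$, a contradiction.
\end{proof}

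For convex $g$ the algebraic test can be written with quadratic bundles. Given $q\in\qb g(\yb,\yba)$, let $U_q:=\{u\mid Ju\in\dom q\}$. Let $H_q$ be the symmetric operator on $U_q$ determined by
\[
\ip{u,H_qu}=\ip{u,Hu}+2q(Ju),\qquad u\in U_q.
\]

\begin{proposition}\label{PropQuad}
Let $g$ be convex. Then \eqref{EqKKTreg} holds if and only if SOQC holds and $\ker H_q=\{0\}$ for all $q\in\qb g(\yb,\yba)$. In this case, for $L$ as in \eqref{EqL},
\[
C_L=\begin{pmatrix}H&J^T\\-WJ&P\end{pmatrix}^{-1}\begin{pmatrix}I&0\\0&W\end{pmatrix}.
\]
\end{proposition}

\begin{proof}
Let $q$ correspond to $L$. By \eqref{EqL}, the solutions of the homogeneous system in \eqref{EqKKTreg} are the pairs $(u,WJu+\eta)$ with
\[
u\in U_q,\qquad\eta\in\ker P,\qquad(H+J^TWJ)u+J^T\eta=0.
\]
Since $U_q^\perp=J^T(\ker P)$, a solution with $u\ne0$ exists exactly when $\ker H_q\neq\{0\}$. A nonzero solution with $u=0$ exists exactly when $\ker J^T\cap\ker P\ne\{0\}$. This proves the equivalence. The formula follows from \eqref{EqLinL} and the first description of $L$ in \eqref{EqL}.
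\end{proof}

The semidefiniteness hypothesis in \cite[Theorem 4.8]{GO26} says that every $H_q$ is positive semidefinite. The two situations treated in \cite{GO26} are thus cases in which \eqref{EqKKTreg} excludes turning points by itself. Local uniqueness of KKT points also excludes them, which gives the next statement. This special case could also be derived from the oriented theory in \cite{MaVa}.

\begin{corollary}\label{CorStrong}
Let $g$ be convex. Then $\SKKT$ has a single-valued Lipschitzian localization around $(\pb,\wb)$ if and only if \eqref{EqKKTreg} holds and, for some neighborhood $\V$ of $\wb$, the set $\SKKT(p)\cap\V$ has at most one element for all $p$ near $\pb$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{ThKKT}. For sufficiency, Minty's parametrization of $\gph\partial g$ and the diffeomorphism $\Psi$ show that $\gph\SKKT$ is locally a topological manifold of dimension $n+m$. Its projection to the parameter space $\R^{n+m}$ is injective near $(\pb,\wb)$, hence open there by invariance of domain. This is condition (ii) of Theorem \ref{ThKKT}. The Aubin property and local uniqueness together give the localization.
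\end{proof}

Formula \eqref{EqKKTmod} is an a priori estimate: the modulus is either infinite or equal to a number that depends continuously on $(H,J)$. This permits a continuation argument. Fix $g$, $\xb$, $\yb$ and $\yba$. Call a pair $(f,F)$ of $C^2$ mappings \emph{admissible} if $F(\xb)=\yb$ and $\nabla_x\lag(\xb,\yba)=0$. Let $\mathcal R$ be the set of pairs $(H,J)$, with $H$ symmetric, that satisfy \eqref{EqKKTreg}. It is open because $\Sp(\partial g)(\yb,\yba)$ is compact.

\begin{theorem}\label{ThCont}
Under Assumption \ref{Ass2}, consider two admissible pairs whose matrices $(H,J)$ lie in the same connected component of $\mathcal R$. If the KKT mapping of one of them has the Aubin property around $(\pb,\wb)$, then so does the KKT mapping of the other.
\end{theorem}

\begin{proof}
Join the two pairs of matrices by a continuous path $(H_s,J_s)$, $s\in[0,1]$, in $\mathcal R$. For $s=0,1$ let $(f_s,F_s)$ be the given data. For $0<s<1$ use the admissible pair
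\[
f_s(x):=-\ip{J_s^T\yba,x}+\tfrac12\ip{x-\xb,H_s(x-\xb)},\qquad F_s(x):=\yb+J_s(x-\xb).
\]
With $\lag_s$ the corresponding Lagrangian, the KKT mapping is the inverse of
\[
G_s(x,y^*):=(\nabla_x\lag_s(x,y^*),-F_s(x))+\{0\}\times(\partial g)^{-1}(y^*).
\]
The solution operator of \eqref{EqLinL} for $(H_s,J_s)$ is continuous in $(s,L)$, and $(s,L)$ ranges over a compact set. Its norm is therefore bounded by some $\bar\kappa$. By \eqref{EqKKTmod}, $\lip G_s^{-1}(\pb,\wb)\le\bar\kappa$ whenever $G_s^{-1}$ has the Aubin property.

Further, $G_{s'}=G_s+h$ for a $C^1$ mapping $h$ with $h(\wb)=0$ and
\[
\norm{\nabla h(\wb)}\le\norm{H_{s'}-H_s}+\norm{J_{s'}-J_s}.
\]
By uniform continuity there is $\tau>0$ such that $\bar\kappa\norm{\nabla h(\wb)}<1$ whenever $|s'-s|\le\tau$. Theorem \ref{ThClassic}(i) then transfers the Aubin property from $s$ to $s'$. Finitely many such steps join the endpoints.
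\end{proof}

The radius theorem of Dontchev, Lewis and Rockafellar \cite{DLR} allows arbitrary linear perturbations of a generalized equation. Theorem \ref{ThCont} also handles perturbations that preserve the optimization structure.

\begin{corollary}\label{CorRadius}
Let $g$ be convex and let $\SKKT$ have the Aubin property around $(\pb,\wb)$. Consider the symmetric matrices $E$ for which this property is lost when $\frac12\ip{x-\xb,E(x-\xb)}$ is added to $f$. With $\inf\emptyset=\infty$, the infimum of their norms equals
\[
\gamma:=\inf\{|\lambda|\mid\lambda\text{ is an eigenvalue of $H_q$ for some }q\in\qb g(\yb,\yba)\}.
\]
\end{corollary}

\begin{proof}
The perturbation does not affect SOQC, and it changes each $H_q$ by an operator of norm at most $\norm E$. If $\norm E<\gamma$, Proposition \ref{PropQuad} gives $(H+sE,J)\in\mathcal R$ for all $s\in[0,1]$. The Aubin property then persists by Theorem \ref{ThCont}. If $\lambda$ is an eigenvalue of some $H_q$, then $E=-\lambda I$ violates \eqref{EqKKTreg}, and the property is lost by Theorem \ref{ThKKT}.
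\end{proof}

We close with two examples.

\begin{example}\label{ExSame}
Let $n=m=1$, $f(x)=-\frac12x^2$, $F(x)=x$ and $\xb=\yba=0$. Let $g_1$ be the indicator function of $[0,\infty)$. Let $g_2(0)=0$ and $g_2(y)=1$ for $y\ne0$. The graph of $\partial g_1$ consists of two half-axes and that of $\partial g_2$ of the two full axes. Both have the SC derivative $\{\R\times\{0\},\{0\}\times\R\}$ at the origin, and \eqref{EqKKTreg} holds. For $g_2$ we find
\[
\SKKT(a^*,b)=\{(-b,a^*-b),\ (-a^*,0)\}.
\]
This mapping has the Aubin property, with modulus $(1+\sqrt5)/2$ by \eqref{EqKKTmod}. For $g_1$ the same formula holds when $a^*\le b$, but $\SKKT(a^*,b)=\emptyset$ when $a^*>b$. So the origin is a turning point.

Hence, in the class covered by Assumption \ref{Ass2}, the matrices $H,J$ and the SC derivative do not decide the Aubin property. The data $f(x)=x^4$, $F(x)=x$, $g=0$ show that absence of turning points does not decide it either.
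\end{example}

\begin{example}
Let $g$ be the indicator function of $\{y\in\R^2\mid y\ge0,\ y_1y_2=0\}$, so that $\SKKT$ describes M-stationary points for a complementarity constraint. Let $\yb=0$. Then $\yba\le0$ or $\yba_1\yba_2=0$.

Near a point $(y,y^*)=(0,(0,\mu))$ with $\mu>0$, the graph of $\partial g$ is the half-plane $\{y_1\ge0,\ y_2=y_1^*=0\}$. The same holds with the indices interchanged. Take $\Sigma=\{0\}$. If $\yba\ge0$, then $\mathcal E_\Sigma$ contains a half-plane $T$. The set $\R^n\times T$ is a half-space of dimension $n+2$, and no linear image of it equals $\R^{n+2}$. By Theorem \ref{ThKKT}(iv), for any $f$ and $F$ the Aubin property forces $\yba\le0$ and $\yba\neq0$. In particular the KKT point must be strongly stationary.
\end{example}

\section{Conclusion}

For a mapping on $\R^N$ with an almost smooth graph of dimension $N$, the Aubin property can fail in only two ways:
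\begin{enumerate}
\item[(i)] the SC derivative contains a subspace that is not the graph of a matrix;
\item[(ii)] there are turning points arbitrarily near the reference point.
\end{enumerate}
If neither occurs, the SC derivative gives the exact modulus and the convexified coderivative. This applies at every KKT point of a composite problem with $C^2$ data and an l.s.c.\ convex outer function.

Example \ref{ExSame} shows that, for nonconvex $g$, the SC derivative cannot detect (ii). Whether it can for every convex $g$, for instance through the signs of the determinants of the matrices in Proposition \ref{PropQuad}, is left open. By Theorem \ref{ThCont}, it suffices to answer this for one pair $(H,J)$ in each component of $\mathcal R$.

\begin{thebibliography}{99}

\bibitem{BJLPS} S.~Bates, W.~B. Johnson, J.~Lindenstrauss, D.~Preiss, G.~Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, \emph{Geom. Funct. Anal.} 9 (1999), 1092--1127.

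\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Cl} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{DLR} A.~L. Dontchev, A.~S. Lewis, R.~T. Rockafellar, The radius of metric regularity, \emph{Trans. Amer. Math. Soc.} 355 (2003), 493--517.

\bibitem{DQZ} A.~L. Dontchev, M.~Quincampoix, N.~Zlateva, Aubin criterion for metric regularity, \emph{J. Convex Anal.} 13 (2006), 281--297.

\bibitem{DoRo96} A.~L. Dontchev, R.~T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, \emph{SIAM J. Optim.} 6 (1996), 1087--1105.

\bibitem{DoRo14} A.~L. Dontchev, R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, A.~S. Lewis, The dimension of semialgebraic subdifferential graphs, \emph{Nonlinear Anal.} 75 (2012), 1231--1245.

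\bibitem{DMN} D.~Drusvyatskiy, B.~S. Mordukhovich, T.~T.~A. Nghia, Second-order growth, tilt stability, and metric regularity of the subdifferential, \emph{J. Convex Anal.} 21 (2014), 1165--1192.

\bibitem{Fe} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{GO22} H.~Gfrerer, J.~V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, \emph{J. Math. Anal. Appl.} 508 (2022), 125895.

\bibitem{GO23} H.~Gfrerer, J.~V. Outrata, On the isolated calmness property of implicitly defined multifunctions, \emph{J. Convex Anal.} 30 (2023), 1001--1023.

\bibitem{GO26} H.~Gfrerer, J.~V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684.

\bibitem{LeePham} J.~H. Lee, T.-S. Pham, Openness, H\"older metric regularity, and H\"older continuity properties of semialgebraic set-valued maps, \emph{SIAM J. Optim.} 32 (2022), 56--74.

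\bibitem{MaSun} J.~Ma, D.~Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.

\bibitem{MaVa} O.~Martio, J.~V\"ais\"al\"a, Elliptic equations and maps of bounded length distortion, \emph{Math. Ann.} 282 (1988), 423--443.

\bibitem{OuMi} W.~Ouyang, A.~Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.

\bibitem{Ro23} R.~T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, \emph{Math. Program.} 198 (2023), 159--194.

\bibitem{RoWe} R.~T. Rockafellar, R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\end{thebibliography}

\end{document}
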